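\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Local Bundles Attain the Optimal $\eps^{-2/3}$ Complexity\\ for Decentralized Piecewise Smooth Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bundle EXTRA lets each agent model its objective by several cutting planes, but its guarantee is the same for many cuts as for one. We determine what local bundles can achieve when each of $n$ convex objectives consists of $p$ unknown smooth pieces. Their sum may have $p^n$ pieces, and general non-smooth methods take $O(\eps^{-2})$ subgradient rounds and $O(\eps^{-1})$ communication rounds. We develop a method whose local models hold $p$ cuts and $p$ old slopes and that takes $O(\eps^{-2/3})$ subgradient rounds, independently of $n$, the dimension, and the network. We prove that this order is optimal for every $p\ge2$, even among randomized methods. When cuts may be forwarded, it is also the optimal order of communication rounds. For piecewise affine objectives, we determine the number of subgradient rounds up to an absolute constant.
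\end{abstract}

\section{INTRODUCTION}

In decentralized optimization, agents minimize the average of their private objectives by exchanging messages along the edges of a network. Methods such as EXTRA \cite{extra} represent each objective by its latest linearization. Bundle EXTRA \cite{source} and the method in \cite{zhu} use the maximum of several past linearizations instead, and are faster in experiments. However, the bound in \cite{source} does not improve with the number of cuts. This leaves open how much local bundles can gain.

For smooth objectives, they cannot improve the worst-case order $\eps^{-1/2}$, which momentum already attains \cite{nesterov}. For general Lipschitz objectives, the orders $\eps^{-2}$ for subgradient rounds and $\eps^{-1}$ for communication rounds are optimal and are attained without bundles \cite{as,scaman,llz}. Many applications lie between these classes. Hinge losses, worst-case losses over a few scenarios, and exact penalties for a few smooth constraints are non-smooth, but each has few smooth pieces.

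For a single function with $P$ unknown smooth pieces and quadratic growth, Zhang and Sra \cite{zs} proved that a bundle method converges linearly. Lin and Zhang \cite{apex,lz} improved the complexity to $O(P\sqrt{L/\mu}\log(1/\eps))$. These bounds do not scale to networks, since an average of $n$ functions with $p$ pieces each can have $P=p^n$. Yet a sum of $n$ local bundles, as in bundle EXTRA, describes $p^n$ affine pieces with only $p$ cuts per agent. Such disaggregated models have long been used in practice \cite{bl,pzb}. The known bounds for decomposable sums in \cite{dong} depend on the dimensions of the summands, while randomized smoothing saves rounds by making many queries in each \cite{bubeck,dg}.

In this paper, we keep the local models and the local proximal subproblem of bundle EXTRA. We change how the cuts are maintained, and replace the dual update by a level update. Our contributions are the following.
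\begin{enumerate}
\item We introduce a \emph{refitted bundle model}, which remembers the slopes of old cuts and recomputes their heights. Its errors along a trajectory are controlled by the length of that trajectory.
\item With this model, we reach accuracy $\eps$ in
\[
O\Big((pMR/\eps)^{2/3}+p\,(LR^2/\eps)^{2/3}\Big)
\]
rounds of one subgradient per agent. Here $M$ bounds the subgradients, $L$ the curvature of the pieces, and $R$ the norm of a solution. Under quadratic growth, we obtain a linear rate with $np$ in place of $p^n$.
\item We prove that the exponent $2/3$ is optimal for every $p\ge2$, for both subgradient rounds and communication rounds. Thus the exponent jumps from $1/2$ to $2/3$ at the second piece and does not increase further.
\end{enumerate}

Section \ref{sec:prob} states the problem and recalls bundle EXTRA. Section \ref{sec:alg} constructs the method, Section \ref{sec:conv} gives its complexity, and Section \ref{sec:low} gives the lower bounds. Section \ref{sec:end} concludes.

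\textbf{Notations and definitions.}
The norm $\|\cdot\|$ is Euclidean, $\B(y,r)$ is the closed ball with center $y$ and radius $r$, and $[a]_+=\max\{a,0\}$. For convex $h:\R^d\to\R$ and $\alpha>0$, the Moreau envelope is
\[
h^\alpha(x)=\min_u\Big\{h(u)+\frac1{2\alpha}\|u-x\|^2\Big\}.
\]
It is convex, and its gradient $(x-u)/\alpha$, where $u$ is the minimizer, is $1/\alpha$-Lipschitz. In the theorems and corollaries, $O$ and $\Theta$ hide only absolute constants.

\section{Consensus Optimization and Bundle EXTRA}\label{sec:prob}

\subsection{Consensus optimization}

The agents $1,\dots,n$ of a network $\mc G$ must agree on a solution of
\begin{equation}\label{eq:prob}
F^\star=\min_{x\in\R^d}F(x),\qquad F(x)=\frac1n\sum_{i=1}^nf_i(x).
\end{equation}

\begin{assump}\label{as:sol}
Problem \eqref{eq:prob} has a solution $x^\star\in\B(0,R)$.
\end{assump}

\begin{assump}\label{as:pw}
Each $f_i:\R^d\to\R$ is convex. At any $x\in X=\B(0,3R)$, the oracle of agent $i$ returns $f_i(x)$ and $g_i(x)\in\partial f_i(x)$ with $\|g_i(x)\|\le M$. There is a partition of $X$ into at most $p$ sets, the \emph{pieces} of $f_i$, such that
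\[
\|g_i(x)-g_i(y)\|\le L\|x-y\|
\]
whenever $x$ and $y$ belong to the same piece.
\end{assump}

\begin{assump}\label{as:net}
The graph $\mc G$ is undirected and has finite diameter $D$.
\end{assump}

The agents know $p$, $L\ge0$, and $M,R>0$. They do not know the pieces, and the oracle does not identify the piece containing a query. A maximum of $p$ convex $L$-smooth functions satisfies Assumption \ref{as:pw} if the oracle returns the gradient of the first maximizing function.

The \emph{cut} at $y$ is $\ell_i(x;y)=f_i(y)+\langle g_i(y),x-y\rangle$. For $x,y$ in the same piece, convexity gives
\begin{equation}\label{eq:same}
\begin{split}
0\le f_i(x)-\ell_i(x;y)&\le\langle g_i(x)-g_i(y),x-y\rangle\\
&\le L\|x-y\|^2.
\end{split}
\end{equation}
The works \cite{zs,apex,lz} assume only a quadratic bound of this kind, so our notion of a piece is more restrictive than theirs.

In an \emph{oracle round}, every agent may call its oracle once, at a point of its own choice. In a \emph{communication round}, every agent may send a message to each neighbor. Other local computations are exact and are not counted. On a breadth-first spanning tree, all agents can obtain an average of local vectors in $2D$ communication rounds.

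\subsection{Bundle EXTRA}

Given mixing weights $\tilde w_{ij}$ and convex minorants $\tilde f_i^k\le f_i$, typically maxima of cuts, the method of \cite{source} is
\begin{align*}
x_i^{k+1}&=\arg\min_u\ \tilde f_i^k(u)+\frac{1}{2\alpha}\Big\|u-\sum_j\tilde w_{ij}x_j^k+\alpha q_i^k\Big\|^2,\\
q_i^{k+1}&=q_i^k+\frac1\alpha\Big(x_i^{k+1}-\sum_j\tilde w_{ij}x_j^{k+1}\Big).
\end{align*}
Its primal update evaluates the Moreau envelope of the local model. We use the same operation. Writing $\tilde f_i$ for the current model of agent $i$, we set
\begin{equation}\label{eq:env}
\tilde\Phi=\frac1n\sum_i\tilde f_i^{\,\alpha},\qquad \Phi=\frac1n\sum_if_i^\alpha .
\end{equation}
Then $\tilde\Phi\le\Phi\le F$. Since $f_i\ge\ell_i(\cdot\,;x)$, we also have
\begin{equation}\label{eq:bias}
F(x)\le\Phi(x)+\alpha M^2/2,\qquad x\in X.
\end{equation}

\section{Algorithm Development}\label{sec:alg}

An affine piece has to be discovered only once. A curved piece is harder, because its cut becomes inaccurate as the iterates move. The piece may then stay hidden for a long time before it reappears, and in a large network this can happen to some agent in every iteration.

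Suppose that a piece was last seen at distance $\varrho$. Its old cut has error of order $L\varrho^2$, but its old slope has error at most $L\varrho$. On a ball of radius $r\ll\varrho$, recomputing the height therefore reduces the error to order $L\varrho r$. This bound is linear in $\varrho$, so it can be summed along a trajectory.

\subsection{The refitted bundle model}\label{ssec:model}

We describe one agent and omit its index. Time is divided into \emph{epochs} $e=1,2,\dots$, and all queries in epoch $e$ lie in a ball $\B_e=\B(y_e,r)\subseteq X$. Define
\[
\zeta=4Lr^2,\quad \tau_1=0,\quad \tau_{e+1}=\tau_e+\|y_{e+1}-y_e\|+2r.
\]
By the triangle inequality,
\begin{equation}\label{eq:clock}
\|u-u'\|\le\tau_e-\tau_{e'}\quad(u\in\B_e,\ u'\in\B_{e'},\ e'<e).
\end{equation}
The agent keeps a bundle of cuts, whose maximum is $\tilde f$. It also keeps a list $\mc S$ of slopes with time stamps, which is initially empty. There are three operations.

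\begin{enumerate}
\item \textbf{Query at $u\in\B_e$.} Call the oracle. If the bundle is empty or $f(u)-\tilde f(u)>\zeta$, add the cut at $u$ to the bundle. In this case the query is called \emph{informative}.

\item \textbf{Open epoch $e$.} Empty the bundle and query at $y_e$. Then, for each $(a,t)\in\mc S$, repeatedly query at a point
\begin{equation}\label{eq:probe}
u\in\arg\min_{v\in\B_e}\ \tilde f(v)-\langle a,v\rangle
\end{equation}
until a query is not informative.

\item \textbf{Close epoch $e$.} Delete each $(a,t)\in\mc S$ for which some slope $a'$ in the bundle satisfies $\|a-a'\|\le L(\tau_e-t)$. Then insert $(a',\tau_e)$ for every slope $a'$ in the bundle.
\end{enumerate}
None of these operations requires communication.

\subsection{The level update}

Algorithm \ref{alg:phase} receives a point $x$, a bound $U\ge F(x)$, a tolerance $\eta>0$, and an integer $N$. It either improves the bound by $\eta$ or proves that $F^\star>U-6\eta$. Its parameters are
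\begin{equation}\label{eq:par}
\begin{gathered}
\gamma=\frac1N,\quad s=\frac R{\sqrt N},\quad \sigma=\frac s{\sqrt p},\quad\rho=\gamma\sigma,\\
r=3\gamma s,\quad \alpha=\min\{\rho/M,\ \eta/M^2\}.
\end{gathered}
\end{equation}
In each iteration, the agents minimize $\tilde\Phi$ approximately over a ball $\B(c,\rho)$. Specifically, they find $x^+\in\B(c,\rho)$ and an affine function $\psi$ such that
\begin{equation}\label{eq:sub}
\psi\le\tilde\Phi\ \text{ on }\R^d,\qquad \tilde\Phi(x^+)\le\min_{\B(c,\rho)}\psi+\gamma\eta .
\end{equation}
Variables without an agent index are known to all agents.

\begin{algorithm}[t]
\caption{One phase, with input $(x,U,\eta,N)$}\label{alg:phase}
\begin{algorithmic}[1]
\State Set $V=U$, $\nu=U-6\eta$, $z=\hat z=0$, and all $\mc S_i=\emptyset$.
\State Open an epoch with center $(1-\gamma)x+\gamma z$.
\Loop
\State Every agent queries at $c=(1-\gamma)x+\gamma z$.
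\State Find $x^+$ and $\psi$ satisfying \eqref{eq:sub}.
\If{$\tilde\Phi(x^+)>V-3\gamma\eta$} \Comment{level step}
  \State Let $Q$ be the set of $v\in\B(0,R)$ with $\psi(v)\le\nu$, $\langle z,v-z\rangle\ge0$, and $\langle\hat z,v-\hat z\rangle\ge0$.
  \State If $Q=\emptyset$, \Return ``$F^\star>\nu$''.
  \State Set $z=\arg\min_{v\in Q}\|v\|$.
\Else
  \State Every agent $i$ queries at its \emph{trial point} $u_i=\arg\min_u\tilde f_i(u)+\frac1{2\alpha}\|u-x^+\|^2$.
  \State Set $V^+=\frac1n\sum_i\big(f_i(u_i)+\frac1{2\alpha}\|u_i-x^+\|^2\big)$.
  \If{$V^+\le V-\gamma\eta$} \Comment{serious step}
    \State Set $x=x^+$ and $V=V^+$.
    \State If $V\le U-2\eta$, \Return $x$.
  \Else \Comment{null step}
    \State Keep $x$ and $V$.
  \EndIf
\EndIf
\If{the step was serious or $\|z-\hat z\|>s$}
  \State Close the epoch and set $\hat z=z$.
  \State Open an epoch with center $(1-\gamma)x+\gamma z$.
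\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The \emph{refitted bundle method} begins with $p$ projected subgradient steps for $F$ on $\B(0,R)$, starting at $0$ with step-size $R/(M\sqrt p)$. Let $x$ be the average of the $p$ queried points, and set $U=F(x)$ and $\Delta=MR/\sqrt p$. While $\Delta>\eps$, the method does the following.
\begin{enumerate}
\item Run Algorithm \ref{alg:phase} with $\eta=\Delta/7$ and
\begin{equation}\label{eq:N}
N=\big\lceil9(GR/\eta)^{2/3}\big\rceil,\qquad G=M/\sqrt p+LR.
\end{equation}
\item If a point is returned, take it as $x$ and replace $U$ by $U-\eta$. Otherwise, keep the input values of $x$ and $U$.
\item Replace $\Delta$ by $6\Delta/7$.
\end{enumerate}

\begin{remark}
The projection with aggregated half-spaces comes from level methods \cite{btn,lan}. The use of two queries in the same piece is due to \cite{zs}, and \cite{apex} keeps $x$ and $\gamma$ fixed over several projections. The exponent $2/3$ is known from ball acceleration \cite{bubeck,ball} and from matrix games \cite{ks,kos}. In particular, \cite{kos} also charges unproductive iterations to the learning of a model, in their case a matrix. The ingredient introduced here is the refitting \eqref{eq:probe}, which makes such a charging argument possible for unknown curved pieces, separately for each agent.
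\end{remark}

\subsection{Subproblem \eqref{eq:sub}}\label{ssec:sub}

This subproblem involves only the models and needs no oracle calls. We give two ways to solve it.

\textbf{Forwarding.} The agents send their bundles to the root of the spanning tree. The root computes a minimizer $x^+$ of $\tilde\Phi$ on $\B(c,\rho)$ and takes $\psi$ to be the linearization of $\tilde\Phi$ at $x^+$. By optimality, $\min_{\B(c,\rho)}\psi=\tilde\Phi(x^+)$. This takes $O(D)$ rounds, with messages of $O(npd)$ numbers.

\textbf{Averaging.} The agents keep their bundles and apply the accelerated method of \cite{smooth} to $\tilde\Phi$. Each gradient costs one local proximal problem, as in bundle EXTRA, and one average of $O(d)$ numbers. For a convex function with $1/\alpha$-Lipschitz gradient on $\B(c,\rho)$, \cite[Theorem 2]{smooth} states that $k$ gradients yield a point $x^+\in\B(c,\rho)$ and a convex combination $\psi$ of the $k$ linearizations with
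\[
\tilde\Phi(x^+)\le\min_{v\in\B(c,\rho)}\Big\{\psi(v)+\frac{2\|v-c\|^2}{\alpha k(k+1)}\Big\}.
\]
Under \eqref{eq:N}, $M\rho=MR/(\sqrt pN^{3/2})\le\eta/27$. Hence $\alpha=\rho/M$, and the last term is at most $\eta/k^2$. Thus $k=\lceil\sqrt N\rceil$ ensures \eqref{eq:sub}, at a cost of $O(D\sqrt N)$ rounds.

\section{Convergence Analysis}\label{sec:conv}

\begin{thm}\label{thm:up}
Let Assumptions \ref{as:sol}--\ref{as:net} hold and $0<\eps\le MR/\sqrt p$. The refitted bundle method returns $x$ with $F(x)-F^\star\le\eps$ after $O(T_\eps)$ oracle rounds, where
\begin{equation}\label{eq:T}
T_\eps=\Big(\frac{pMR}\eps\Big)^{2/3}+p\Big(\frac{LR^2}\eps\Big)^{2/3}.
\end{equation}
Each local model holds at most $p$ cuts and $p$ old slopes. The number of communication rounds is $O(DT_\eps)$ with forwarding. With averaging it is $O(D(\sqrt pM+pLR)R/\eps)$, and every message has $O(d)$ numbers.
\end{thm}
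\begin{proof}
See Appendix A.
\end{proof}

With short messages, the method therefore retains the $\eps^{-1}$ communication order of \cite{scaman,llz} and lowers the subgradient order from $\eps^{-2}$ to $\eps^{-2/3}$. With forwarding, it improves both orders. If $\eps>MR/\sqrt p$, at most $p$ subgradient steps already suffice.

\begin{remark}
The proof is unchanged if the weights $1/n$ in \eqref{eq:prob} are replaced by any nonnegative weights with sum one. Theorem \ref{thm:up} thus covers agents that each hold an average of arbitrarily many losses satisfying Assumption \ref{as:pw}. One model is kept per loss, and an oracle round is one pass over the local data. The bounds on the numbers of rounds do not depend on the amount of data.
\end{remark}

The same phase gives a linear rate when $n$ is allowed to enter the bound.

\begin{cor}\label{cor:qg}
Suppose that $F(x)-F^\star\ge\frac\mu2\operatorname{dist}(x,\arg\min F)^2$ for all $x$, and that $x^0$, $\mu>0$, and $\Delta_0\ge F(x^0)-F^\star$ are given. Let Assumptions \ref{as:pw} and \ref{as:net} hold, with $X$ the set of points within distance $3\sqrt{2\Delta_0/\mu}$ of $\{F\le F(x^0)\}$. Put $\kappa=1+L/\mu$. Then accuracy $\eps\le\Delta_0/2$ can be reached in
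\[
O\Big(p\,\min\{n\sqrt\kappa,\ n+\kappa^{2/3}\}\log\frac{\Delta_0}\eps\Big)
\]
oracle rounds.
\end{cor}
\begin{proof}
See Appendix A.
\end{proof}

For comparison, applying \cite{apex,lz} to $F$ gives the factor $p^n\sqrt\kappa$ in the worst case.

\section{Lower Bounds}\label{sec:low}

We now allow any randomized method whose queries and output lie in $X$. Its memory and messages may be arbitrarily large. Each agent acts on its own oracle answers, the messages it has received, and a shared random seed.

\begin{thm}\label{thm:low}
Let $p\ge2$, $n\ge1$, and $A=MR/(16\eps)\ge3$. For each integer $T$, the following holds in all sufficiently large dimensions. Suppose that a method uses at most $T$ oracle rounds and $C$ communication rounds on $\mc G$. Suppose also that it reaches accuracy $\eps$ with probability at least $1/2$ on every instance satisfying Assumptions \ref{as:sol} and \ref{as:pw} with $L=0$. Then
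\begin{enumerate}
\item[(a)] $T\ge\frac14\min\{np,\ (pA)^{2/3},\ A^2\}$;
\item[(b)] if $\mc G$ contains two sets of at least $n/3$ agents at distance at least $D'\ge1$ from each other, then
\[
C\ge D'\big(\min\{\lfloor n/3\rfloor,\lfloor(A/3)^{2/3}\rfloor\}-1\big).
\]
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix B.
\end{proof}

These instances satisfy Assumption \ref{as:pw} for every $L\ge0$, and on a path one can take $D'$ proportional to $D$. Hence, for fixed $p\ge2$, $M$, $L$, and $R$, the worst-case orders over networks and dimensions are $\eps^{-2/3}$ oracle rounds and $D\eps^{-2/3}$ communication rounds. One method attains both. When $M\ge\sqrt pLR$, the bound \eqref{eq:T} is also optimal in $p$, $M$, and $R$.

\begin{cor}
For $L=0$, $p\ge2$, and $\eps\le MR/48$, the optimal dimension-independent number of oracle rounds is
\[
\Theta\Big(\min\Big\{np,\ \Big(\frac{pMR}\eps\Big)^{2/3},\ \Big(\frac{MR}\eps\Big)^2\Big\}\Big).
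\]
\end{cor}
\begin{proof}
The lower bound is Theorem \ref{thm:low}(a). The subgradient method attains the third term. The second term is smaller than the third only if $\eps<MR/\sqrt p$, and then Theorem \ref{thm:up} applies. For the first term, keep all cuts and always query at a minimizer of $\sum_i\tilde f_i$ on $\B(0,R)$. Within $np+1$ rounds, there is one in which no agent meets a new piece. By \eqref{eq:same}, every model is exact at that query, which is therefore optimal.
\end{proof}

\section{Conclusion}\label{sec:end}

Local bundles with refitted heights solve piecewise smooth consensus problems in $O(\eps^{-2/3})$ rounds, however many pieces the global objective has, and no method has a better worst-case order. The guarantee concerns the method of Section \ref{sec:alg}, which uses exact averaging and known problem constants, and not the original bundle EXTRA iteration. We have not determined whether the curvature term in \eqref{eq:T} is optimal when $M<\sqrt pLR$. It also remains open whether $O(D\eps^{-2/3})$ communication rounds are possible with messages of $O(d)$ numbers.

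\section*{Appendix A: Proofs of Theorem \ref{thm:up} and Corollary \ref{cor:qg}}

We first study the model of one agent. The \emph{excess} of a query at $u$ is $[f(u)-\tilde f(u)-\zeta]_+$, where $\tilde f$ is the model just before the query. An informative query is a \emph{discovery} if no earlier informative query, in any epoch, lies in its piece. An agent makes at most $p$ discoveries.

\begin{lem}\label{lem:model}
Consider $E$ epochs of the procedure in Section \ref{ssec:model}.
\begin{enumerate}
\item[(a)] Each epoch has at most $p$ informative queries, $|\mc S|\le p$ at all times, and opening an epoch takes at most $2p$ queries.
\item[(b)] The queries that are neither discoveries nor part of an opening have total excess at most $4pLr\tau_E$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Suppose that the bundle contains a cut from some piece. By \eqref{eq:same}, $f-\tilde f\le L(2r)^2=\zeta$ on the intersection of that piece with $\B_e$. The informative queries of an epoch therefore lie in distinct pieces.

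If an entry of $\mc S$ and a current cut come from the same piece, Assumption \ref{as:pw} and \eqref{eq:clock} show that the entry is deleted at closing. By induction, the entries of $\mc S$ come from distinct pieces, so $|\mc S|\le p$. An opening has at most $p$ informative queries and exactly $|\mc S|$ others.

(b) Fix an entry $(a,t)$ that is present when epoch $e$ is opened. Let $u$ be the last point \eqref{eq:probe} queried for this entry. That query is not informative. Hence, for every $v\in\B_e$,
\begin{align}
\tilde f(v)&\ge\tilde f(u)+\langle a,v-u\rangle\notag\\
&\ge f(u)-\zeta+\langle a,v-u\rangle\notag\\
&\ge f(v)-\zeta-\langle g(v)-a,v-u\rangle\notag\\
&\ge f(v)-\zeta-2r\|g(v)-a\|.\label{eq:refit}
\end{align}
The first line uses \eqref{eq:probe}, and the third uses $g(v)\in\partial f(v)$. The model only increases during an epoch, so \eqref{eq:refit} holds until closing.

A query that is not informative has no excess. Consider an informative query at $v$, made after the opening of epoch $e$, that is not a discovery. Let $v'$ be the latest earlier informative query in the same piece. By (a), it belongs to an epoch $e'<e$. From the closing of epoch $e'$ onward, $\mc S$ contains after each closing an entry $(a,t)$ with
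\begin{equation}\label{eq:rep}
\|a-g(v')\|\le L(t-\tau_{e'}).
\end{equation}
Initially this entry is $(g(v'),\tau_{e'})$. If it is deleted in a later epoch $k$, an entry $(a',\tau_k)$ with $\|a'-a\|\le L(\tau_k-t)$ is inserted, and this entry again satisfies \eqref{eq:rep}.

Take such an entry at the opening of epoch $e$. Since $t\le\tau_e$, Assumption \ref{as:pw}, \eqref{eq:clock}, and \eqref{eq:rep} give
\[
\|g(v)-a\|\le2L(\tau_e-\tau_{e'}).
\]
By \eqref{eq:refit}, the excess at $v$ is at most $4Lr(\tau_e-\tau_{e'})$. For a fixed piece, these intervals $[\tau_{e'},\tau_e]$ have disjoint interiors and lie in $[0,\tau_E]$. Summing over the intervals and the pieces proves (b).
\end{proof}

\begin{lem}\label{lem:phase}
Let $x\in\B(0,2R)$, $U\ge F(x)$, and $N\ge\max\{9,6\sqrt{LR^2/\eta}\}$. Algorithm \ref{alg:phase} either returns $x\in\B(0,2R)$ with $F(x)\le U-\eta$, or correctly reports that $F^\star>U-6\eta$. It takes $I\le6npN$ iterations and at most $2I+6pN$ oracle rounds. If also $N\ge9(LR^2/\eta)^{2/3}$, then
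\begin{equation}\label{eq:I}
I\le14pN+\min\Big\{np,\ \frac{4\sqrt p\,MR}{\eta\sqrt N}\Big\}.
\end{equation}
\end{lem}

\begin{proof}
The counts below apply to every finite initial part of the run, so they also prove termination.

\emph{Location of the queries.}
We always have $\|z\|\le R$. Since $\rho=\gamma\sigma$, we can write $x^+=(1-\gamma)x+\gamma z'$ with $\|z'-z\|\le\sigma\le R$. By induction,
\begin{equation}\label{eq:move}
\|x\|\le2R,\qquad\|x^+-x\|\le4\gamma R.
\end{equation}
At the start of each iteration of epoch $e$, we have $y_e=(1-\gamma)x+\gamma\hat z$ and $\|z-\hat z\|\le s$. Thus $\|c-y_e\|\le\gamma s$. Each model is $M$-Lipschitz, so $\|u_i-x^+\|\le\alpha M\le\rho$ and
\begin{equation}\label{eq:trial}
\|u_i-c\|\le2\rho\le2\gamma s.
\end{equation}
All queries therefore lie in $\B_e$. Moreover, $\B_e\subseteq X$, because $\|y_e\|\le2R$ and $r\le R$.

\emph{Correctness.}
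Initially $\Phi(x)\le V$, and this is preserved because $\Phi(x^+)\le V^+$ by \eqref{eq:env}. By \eqref{eq:bias}, a returned point satisfies $F(x)\le V+\eta/2\le U-\eta$.

Suppose that $F^\star\le\nu$. We claim that $\langle z,x^\star-z\rangle\ge0$ for every value taken by $z$. This holds for $z=0$. If it holds up to a level step, it also holds for $\hat z$, which is one of these values. Since $\psi(x^\star)\le F^\star\le\nu$, we obtain $x^\star\in Q$. The next $z$ is the projection of $0$ onto the convex set $Q$, so it satisfies the claim. Consequently, $Q$ can be empty only if $F^\star>\nu$.

\emph{Serious and level steps.}
Each serious step lowers $V$ by at least $\eta/N$, so there are at most $2N$ of them. At a level step, \eqref{eq:sub} and $\psi(x)\le\Phi(x)\le V$ give
\begin{align*}
V-4\gamma\eta&<\psi(c)-\rho\|\nabla\psi\|\\
&\le(1-\gamma)V+\gamma\big(\psi(z)-\sigma\|\nabla\psi\|\big).
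\end{align*}
Since $V>U-2\eta$ until termination,
\[
\min_{\B(z,\sigma)}\psi=\psi(z)-\sigma\|\nabla\psi\|>V-4\eta>\nu.
\]
If $Q\ne\emptyset$, the new point $z^+$ thus satisfies $\|z^+-z\|>\sigma$. The last two constraints defining $Q$ yield
\begin{align}
\|z^+\|^2&\ge\|z\|^2+\|z^+-z\|^2>\|z\|^2+\sigma^2,\label{eq:z1}\\
\|z^+\|^2&\ge\|\hat z\|^2+\|z^+-\hat z\|^2.\label{eq:z2}
\end{align}
By \eqref{eq:z1}, fewer than $R^2/\sigma^2=pN$ level steps have $Q\ne\emptyset$. Hence there are at most $pN$ level steps in total.

\emph{Epochs.}
If an epoch ends because $\|z-\hat z\|>s$, then \eqref{eq:z2} shows that $\|z\|^2$ has increased by more than $R^2/N$ during that epoch. This happens fewer than $N$ times. Together with the bound on serious steps, this gives $E\le3N$ epochs.

Between consecutive centers, $x$ changes at most once and $\hat z$ moves by at most $2R$. By \eqref{eq:move}, $\|y_{e+1}-y_e\|\le6\gamma R$. Also $2r\le2\gamma R$, since $N\ge9$. Therefore
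\begin{equation}\label{eq:tau}
\tau_E\le8\gamma R\cdot3N=24R.
\end{equation}

\emph{Null steps.}
At a null step, with the models taken before the trial queries,
\[
\frac1n\sum_i\big(f_i(u_i)-\tilde f_i(u_i)\big)=V^+-\tilde\Phi(x^+)>2\gamma\eta.
\]
Since $\zeta=36LR^2/N^3\le\gamma\eta$, the average excess of the $n$ trial queries is greater than $\gamma\eta$. In particular, one of them is informative. Lemma \ref{lem:model}(a) then bounds the number of null steps by $npE$, so
\[
I\le2N+pN+3npN\le6npN.
\]
Each iteration uses at most two oracle rounds, apart from the openings. These use at most $2pE\le6pN$ rounds in total.

Now let $N\ge9(LR^2/\eta)^{2/3}$. By Lemma \ref{lem:model}(b) and \eqref{eq:tau}, the trial queries of one agent that are not discoveries have total excess at most
\begin{equation}\label{eq:old}
4pLr\cdot24R=\frac{288\,pLR^2}{N^{3/2}}\le11p\eta.
\end{equation}
After the query at $c$, we have $f_i(c)-\tilde f_i(c)\le\zeta$. Both functions are $M$-Lipschitz on $X$, so \eqref{eq:trial} bounds the excess of any trial query by $4M\rho$. Discoveries thus add at most $4pM\rho$ to \eqref{eq:old}. Averaging over the agents, the number of null steps is at most
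\[
\frac{11p\eta+4pM\rho}{\gamma\eta}=11pN+\frac{4\sqrt p\,MR}{\eta\sqrt N}.
\]
Alternatively, at most $np$ null steps have a discovery among their trial queries, and \eqref{eq:old} bounds the number of the others by $11pN$. Adding the serious and level steps gives \eqref{eq:I}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
With step-size $h=R/(M\sqrt p)$, the usual subgradient estimate bounds the initial error by $R^2/(2ph)+hM^2/2=MR/\sqrt p$. Hence
\begin{equation}\label{eq:inv}
F(x)\le U\le F^\star+\Delta
\end{equation}
holds at the start. In every phase, $GR/\eta\ge\max\{7,LR^2/\eta\}$, so \eqref{eq:N} meets all the conditions of Lemma \ref{lem:phase}. After either outcome, $U-F^\star\le6\eta=6\Delta/7$. Thus \eqref{eq:inv} is preserved, and the final point has error at most $\eps$.

By \eqref{eq:N}, $4\sqrt pMR/(\eta\sqrt N)\le4pN/27$. A phase therefore has at most $15pN$ iterations and $36pN$ oracle rounds. By Section \ref{ssec:sub}, it uses $O(DpN)$ communication rounds with forwarding and $O(DpN^{3/2})$ with averaging. The tolerances $\eta$ decrease geometrically and remain above $\eps/7$. Summing over the phases gives
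\begin{align*}
\textstyle\sum pN&=O\big(p(GR/\eps)^{2/3}\big)=O(T_\eps),\\
\textstyle\sum pN^{3/2}&=O(pGR/\eps).
\end{align*}
The initialization uses $p+1$ oracle rounds and $O(Dp)$ communication rounds. These are covered by the same bounds, since $GR/\eps\ge1$. The bound on the size of the models is Lemma \ref{lem:model}(a).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:qg}]
Start the outer loop from $x=x^0$, $U=F(x^0)$, and $\Delta=\Delta_0$, and use forwarding. Before each phase, translate the origin to $x$ and set $R=\sqrt{2\Delta/\mu}$. By \eqref{eq:inv} and quadratic growth, a solution lies within distance $R$ of $x$. Since $F(x)\le F(x^0)$, we also have $\B(x,3R)\subseteq X$.

Now $LR^2/\eta=14L/\mu$. In place of \eqref{eq:N}, take either $N=\lceil9\sqrt{14\kappa}\rceil$ or $N=\lceil9(14\kappa)^{2/3}\rceil$. Lemma \ref{lem:phase} bounds the oracle rounds of a phase by $O(np\sqrt\kappa)$ or $O(np+p\kappa^{2/3})$, respectively. There are $O(\log(\Delta_0/\eps))$ phases.
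\end{proof}

\section*{Appendix B: Proof of Theorem \ref{thm:low}}

The instance combines a chain split among agents \cite{as,scaman}, shifted maxima \cite{nem}, and random orthonormal directions \cite{ws}.

\emph{The instance.}
Choose positive integers $q\le p-1$ and $K\le n$, and put $J=qK$. Let $v_1,\dots,v_J$ be a uniformly random orthonormal family in $\R^d$. Define
\[
\xi_0=\frac R{\sqrt J},\qquad\xi_j(x)=\langle v_j,x\rangle,\qquad\delta=\frac{\xi_0}{2J+2}.
\]
For $1\le b\le K$, block $b$ consists of the indices $j=(b-1)q+k$ with $1\le k\le q$. For these indices, set
\begin{align*}
\varphi_j&=\xi_{(b-1)q}-\xi_j-k\delta,\\
h_b&=\frac M2\max\{0,\varphi_{(b-1)q+1},\dots,\varphi_{bq}\}.
\end{align*}
Each agent receives either one $h_b$ or the zero function. Its oracle returns the slope of the first maximizing term, so Assumption \ref{as:pw} holds with $L=0$. All $h_b$ vanish at $x^\star=\xi_0\sum_jv_j$, which has norm $R$. Thus $F^\star=0$. If $|\xi_J(x)|<\delta/2$, keeping the last term of each block gives
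\begin{equation}\label{eq:gap}
\sum_{b=1}^Kh_b(x)\ge\frac M2\big(\xi_0-\xi_J(x)-J\delta\big)\ge\frac{MR}{4\sqrt J}.
\end{equation}

Let $h_b^{[t]}$ be obtained by deleting all terms $\varphi_j$ with $j>t$. It depends only on $v_1,\dots,v_t$. We will compare the actual run with a \emph{reference run} that uses the same seed and receives answers from these truncated functions.

Suppose that $x\in X$ is determined by the seed and $v_1,\dots,v_t$, and let $j>t$. Conditionally on these, $v_j$ is uniform on the unit sphere of a subspace of dimension $d-t$. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\Pr\big(|\xi_j(x)|\ge\delta/2\big)\le\frac{36R^2}{(d-J)\delta^2}.
\end{equation}
We apply \eqref{eq:cheb} to at most $(nT+1)J$ pairs $(x,j)$, where $x$ is a query or the output of the reference run. For large $d$, all of these pairs satisfy $|\xi_j(x)|<\delta/2$ with probability greater than $1/2$. Call this event $\mc H$.

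\emph{Part (a).}
Take
\[
q=\min\{p-1,\lfloor A^2\rfloor\},\quad K=\min\{n,\lfloor(A^2/q)^{1/3}\rfloor\},
\]
and give each $h_b$ to $\lfloor n/K\rfloor\ge n/(2K)$ agents. Suppose that $T<J$. In the reference run, oracle round $t$ is answered by the functions $h_b^{[t]}$. Its queries depend only on the seed and $v_1,\dots,v_{t-1}$. On $\mc H$, they therefore satisfy $|\xi_j|<\delta/2$ for all $j\ge t$.

Consider a deleted index $j>t$ at such a query. If $j$ and $t$ lie in the same block, then
\[
\varphi_j-\varphi_t=\xi_t-\xi_j-(j-t)\delta<0.
\]
Otherwise $j=(b-1)q+k$ with $(b-1)q\ge t$, and $\varphi_j<\delta-k\delta\le0$. In neither case does $\varphi_j$ attain the maximum. The true and truncated answers thus agree, and by induction the two runs coincide on $\mc H$.

The reference output is determined by the seed and $v_1,\dots,v_{J-1}$. On $\mc H$, it satisfies \eqref{eq:gap}, so its error is at least
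\[
\frac{MR}{8K^{3/2}\sqrt q}\ge\frac{MR}{8A}=2\eps.
\]
Hence the method fails with probability greater than $1/2$ on some fixed instance, a contradiction. Since $q\ge\frac12\min\{p,A^2\}$, we conclude that
\begin{align*}
T\ge qK&\ge\tfrac12\min\{nq,(qA)^{2/3}\}\\
&\ge\tfrac14\min\{np,(pA)^{2/3},A^2\}.
\end{align*}

\emph{Part (b).}
Take $q=1$ and
\[
J=K=\min\{\lfloor n/3\rfloor,\lfloor(A/3)^{2/3}\rfloor\}.
\]
We may assume that $K\ge2$ and that $D'$ is an integer. Give each $h_b$ to $\lfloor n/(3K)\rfloor\ge n/(6K)$ agents, using the first set for odd $b$ and the second for even $b$. Suppose that $C<(K-1)D'$.

A query belongs to \emph{stage} $t$ if the number of communication rounds before it lies in $[(t-1)D',tD')$. Only the stages $t\le K-1$ occur. In the reference run, stage $t$ is answered by the functions $h_b^{[t]}$. These answers are exact for $b\le t$. For $b>t$, they are exact whenever $\varphi_b<0$, which holds if $|\xi_{b-1}|<\delta/2$ and $|\xi_b|<\delta/2$.

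Every query in stage $t$ is determined by the seed and $v_1,\dots,v_t$. Thus \eqref{eq:cheb} applies to both coordinates if $b\ge t+2$. Now let $b=t+1$. The vector $v_t$ first enters the reference answers in stage $t$, and only at the agents holding $h_t$. Within that stage, information travels along at most $D'-1$ edges, so it cannot reach an agent holding $h_{t+1}$. The queries of such an agent are therefore determined by the seed and $v_1,\dots,v_{t-1}$, and \eqref{eq:cheb} again applies to both coordinates.

The two runs thus coincide on $\mc H$. The reference output is determined by the seed and $v_1,\dots,v_{K-1}$, so by \eqref{eq:gap} its error on $\mc H$ is at least $MR/(24K^{3/2})\ge2\eps$. This contradicts the assumed success probability and proves (b). \hfill$\square$

\end{document}
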